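\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\bP}{\overline{\Phi}}

\begin{document}
\title{Sharp approximation thresholds for anti-coordination on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Bramoull\'e's anti-coordination game, minimizing frustration is MAX-CUT when the ratio $r$ of the two relative payoffs is $1$, and it becomes the maximum independent cut problem as $r\to\infty$. We prove matching upper and lower bounds between these extremes. The lower bounds assume the Unique Games Conjecture. Suppose that the minimum frustration per edge is at most $\epsilon$. For every fixed $r>1$ and $0<\epsilon\leq\epsilon_r$, the threshold for the frustration of a Nash equilibrium that can be found in randomized polynomial time is exactly
$\mathbb{E}\min\{1,(1+r)\bP(|Z|/\sqrt{\epsilon})\}$,
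where $Z$ is standard normal and $\bP$ is its tail function. The bound $\epsilon_r>0$ is explicit and tends to $1$ as $r\to\infty$. With no restriction on the minimum frustration, we show that the optimal approximation ratio for the potential of the game is $(1+o(1))\,r/(e\ln r)$. We also determine the optimal approximation ratio for social welfare when the payoffs are nonnegative and sufficiently asymmetric.
\end{abstract}

\section{Introduction}
In the anti-coordination game of Bramoull\'e (2007), the players are the nodes of a simple graph $G=(N,E)$. Each of them picks one action, $A$ or $B$. A player who picks $X$ earns $\pi_{XY}$ from every neighbor who picks $Y$. The relative payoffs $\pi_A=\pi_{AB}-\pi_{BB}$ and $\pi_B=\pi_{BA}-\pi_{AA}$ are positive, so it pays to differ from one's neighbors. We treat the payoffs as fixed rational numbers, and name the actions so that $r=\pi_A/\pi_B\geq 1$.

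For a pure profile $s$, let $n_{AA}$, $n_{AB}$ and $n_{BB}$ count the edges of each kind. Bramoull\'e's frustration function is $\pi_Bn_{AA}+\pi_An_{BB}$. We normalize it to
\[
F(s)=\frac{n_{AA}+r\,n_{BB}}{|E|},\qquad F^*=\min_sF(s).
\]
The pure Nash equilibria are the local minima of $F$. The global minima are the ones that noisy best responses select in the long run (Blume, 1993). This leads to the following problem.

\medskip\hrule
\begin{center}The minimum frustration problem with payoff ratio $r$\end{center}

{\bf Input.} A graph $G=(N,E)$.

{\bf Output.} A pure Nash equilibrium $s$.

{\bf Objective.} Minimizing $F(s)$, that is, maximizing the {\it potential} $1-F(s)=(n_{AB}-(r-1)n_{BB})/|E|$.
\medskip\hrule\medskip

At $r=1$ this is MAX-CUT. Its approximability is known exactly under the Unique Games Conjecture (UGC) of Khot (2002), by the work of Goemans and Williamson (1995), Khot et al.\ (2007), Mossel et al.\ (2010) and O'Donnell and Wu (2008). At $r=\infty$ the $B$ players must form an independent set, and we get the maximum independent cut problem. Cao and Yang (2012) proved that this case is NP-hard, and hard to approximate within a power of $|N|$. They asked what happens for the remaining values of $r$.

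Exact optimization is NP-hard on weighted graphs for each $r$, by the dichotomy of Deligkas et al.\ (2023). Much less is known about approximation. An arbitrary equilibrium approximates the potential within a factor $1+r$. The MAX-2SAT algorithm of Charikar et al.\ (2009) gives frustration $O(\sqrt{rF^*})$. Raghavendra (2008) shows that a semidefinite program is optimal for problems of this type under the UGC, but his theorem gives no formula for what the program achieves. Ghoshal et al.\ (2026) study the case $r=1$ under the promise of a large independent cut.

We prove three pairs of matching bounds. In each pair the algorithm is unconditional and the lower bound assumes the UGC, of which a proof has recently been announced (OpenAI, 2026).
\begin{itemize}
\item Theorem 1 gives, in closed form, the least frustration that can be guaranteed in polynomial time when $F^*\leq\epsilon$. It holds for every $r>1$ and every $\epsilon$ in an explicit interval $(0,\epsilon_r]$, where $\epsilon_r\geq1-(2+o(1))/\ln r$.
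\item Theorem 2 shows that the optimal approximation ratio for the potential, over all graphs, is $(1+o(1))\,r/(e\ln r)$ as $r\to\infty$.
\item Theorem 3 gives the optimal approximation ratio for social welfare. It applies to nonnegative payoffs for which an $AA$ edge loses welfare compared with an $AB$ edge, and a $BB$ edge loses at least ten times as much.
\end{itemize}

The hard instances are those of Austrin, Khot and Safra (2011). The new part is the proof that no instance is harder. We round the semidefinite program with thresholds whose marginals are affine in the biases, as Lewin, Livnat and Zwick (2002) and Austrin (2007) do for MAX-2SAT. The difficulty with such a rounding is to locate its worst edge exactly. For MAX-2SAT this was Austrin's simplicity conjecture, which Brakensiek, Huang and Zwick (2024) proved by interval arithmetic. We need a statement of this kind for a two-parameter family of roundings, with $r$ unbounded, and we prove it analytically (Lemma 3).

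\section{The results}
Let $Z$ be a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $\bP=1-\Phi$. For a probability $p$ we write $\bar p=1-p$. Given $r>1$, let $R=1+r$ and define $\tau>0$ by $\bP(\tau)=1/R$. For $0<\epsilon<1$, let
\[
\Psi(\epsilon)=\mathbb{E}\min\Big\{1,\;R\,\bP\Big(\frac{|Z|}{\sqrt\epsilon}\Big)\Big\},\qquad
\lambda=\lambda(\epsilon)=\frac{R\,\phi(\tau)\,\phi(\tau\sqrt\epsilon)}{\sqrt\epsilon\,(1+\epsilon)},
\]
and let $p_0=(1-\epsilon)/2$ and $q_0=\bP(\tau\sqrt\epsilon)$. We call $\epsilon$ {\it admissible} if
\[
q_0\leq\min\{1,\lambda\}\,p_0.
\]
Our algorithms are randomized and succeed with high probability.

\begin{theorem}
Fix $r>1$, $\epsilon\in(0,1)$ and $\eta>0$.

(a) If $\epsilon$ is admissible, a polynomial time algorithm finds on every graph a Nash equilibrium $s$ with
$F(s)\leq\Psi(\epsilon)+\lambda\cdot(F^*-\epsilon)+\eta$.
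In particular, $F(s)\leq\Psi(\epsilon)+\eta$ whenever $F^*\leq\epsilon$.

(b) Assuming the UGC, it is NP-hard to distinguish graphs with $F^*\leq\epsilon$ from graphs with $F^*\geq\Psi(\epsilon)-\eta$.

(c) The admissible values form a nonempty interval $(0,\epsilon_r]$. We have $\epsilon_r\geq1/3$ for $r\geq10$, and $\epsilon_r\geq1-4/\tau^2=1-(2+o(1))/\ln r$ as $r\to\infty$.
\end{theorem}

For fixed $r$ and $\epsilon\to0$ we have $\Psi(\epsilon)\sim R\phi(\tau)\sqrt{2\epsilon/\pi}$, and the coefficient $R\phi(\tau)$ grows only like $\sqrt{2\ln r}$.

Before the proof we recall some facts about normal variables. The hazard rate $h=\phi/\bP$ is convex, and satisfies $h(x)>\max\{x,0\}$ and $h'(x)=h(x)(h(x)-x)\in(0,1)$ (Sampford, 1953). Since $h(0)<0.8$, this gives the following.
\begin{itemize}
\item[(H1)] $h(x)-x$ is decreasing, and $h(x)\leq0.8+\max\{x,0\}$.
\item[(H2)] $\phi(x)^2/(\Phi(x)\bP(x))=h(x)h(-x)$ is decreasing for $x\geq0$. Indeed, its logarithmic derivative is $(h(x)-x)-(h(-x)+x)$.
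\item[(H3)] For every real $x$, $\sigma h(x/\sigma)$ is strictly increasing in $\sigma>0$. Indeed, $h(z)>zh'(z)$ for all $z$.
\end{itemize}

Let $X_1,X_2$ be jointly normal and standard, with correlation $\rho$. For $q_i=\bP(t_i)$, put $\Gamma_\rho(q_1,q_2)=\Pr[X_1>t_1,X_2>t_2]$. When $0<q_i<1$ and $|\rho|<1$ we use the notation
\[
t=\frac{t_1+t_2}2,\qquad\delta=\frac{t_1-t_2}2,\qquad\sigma=\sqrt{\frac{1+\rho}{1-\rho}},
\]
\[
m_1=\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}=\frac t\sigma-\sigma\delta,\qquad
m_2=\frac{t_1-\rho t_2}{\sqrt{1-\rho^2}}=\frac t\sigma+\sigma\delta.
\]
Then $t_1^2+m_1^2=t_2^2+m_2^2$. Writing $\phi_\rho$ for the joint density at $(t_1,t_2)$, we have the standard formulas
\begin{equation}\label{der}
\frac{\partial\Gamma_\rho}{\partial q_i}=\bP(m_i),\qquad
\frac{\partial\Gamma_\rho}{\partial\rho}=\phi_\rho=\frac{\phi(t)\,\phi(t/\sigma)}{\sqrt{1-\rho^2}}\,e^{-(1+\sigma^2)\delta^2/2}.
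\end{equation}
For $\rho_0=-p_0/\bar p_0$ we have $\sigma=\sqrt\epsilon$. By (\ref{der}), $\Gamma_{\rho_0}(q,q)=2\int_t^\infty\phi(z)\bP(z/\sqrt\epsilon)\,dz$ for $q=\bP(t)$. Therefore
\begin{equation}\label{psi}
\min_{0\leq q\leq1}\big(1-2q+R\,\Gamma_{\rho_0}(q,q)\big)=1-2q_0+R\,\Gamma_{\rho_0}(q_0,q_0)=\Psi(\epsilon).
\end{equation}

\begin{proof}[of Theorem 1, parts (b) and (c)]
(b) Consider a graph with edge weights that sum to one. For a node set $S$, let $\mathrm{vol}(S)$ be the probability that a random end of a random edge is in $S$, and let $\mathrm{in}(S)$ be the weight of the edges inside $S$. If $S$ is the set of $B$ players, the frustration is $1-2\,\mathrm{vol}(S)+R\,\mathrm{in}(S)$.

We use the theorem of Austrin, Khot and Safra (2011), in the form given by Austrin and Stankovi\'c (2019, Theorem 3.1). For rational $p_0\in(0,1/2)$ and every $\zeta>0$, the UGC implies that it is NP-hard to distinguish the following cases.
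\begin{itemize}
\item Some $S$ has $\mathrm{vol}(S)=p_0$ and $\mathrm{in}(S)\leq\zeta$.
\item Every $S$ has $\mathrm{in}(S)\geq\Gamma_{\rho_0}(\mathrm{vol}(S),\mathrm{vol}(S))-\zeta$.
\end{itemize}
The minimum frustration is at most $\epsilon+R\zeta$ in the first case. By (\ref{psi}), it is at least $\Psi(\epsilon)-R\zeta$ in the second.

It remains to remove loops and weights. In this reduction each node carries an $L$-bit string, where $L$ can be taken as large as we like. The strings at the ends of a random edge consist, up to permutations, of $L$ independent pairs of bits with correlation $\rho_0\in(-1,0)$. So the total weight of the loops is exponentially small in $L$. We delete them and renormalize.

Let the graph have $n$ nodes and weights $w_{ij}$, and take a prime $\ell$ of order $n^2/\zeta^2$. Replace each node by a copy of $\mathbb{F}_\ell^2$. Join $(\alpha,\beta)$ in copy $i$ to $(\alpha',\beta')$ in copy $j\neq i$ when $\alpha\alpha'+\beta+\beta'$ is one of the residues $1,\ldots,\lfloor\ell w_{ij}\rfloor$. Each residue contributes a point-line incidence graph, which is $\ell$-regular with second singular value $\sqrt\ell$. Hence subsets of densities $x_i$ and $x_j$ in the two copies span a fraction $x_ix_j\pm\ell^{-1/2}$ of its edges.

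Now take a profile of the new graph with $B$-densities $(x_i)$. Its frustration is within $O(R\zeta)$ of the expected frustration in the weighted graph when the nodes play $B$ independently with probabilities $x_i$. So the two minima differ by $O(R\zeta)$. Since $\Psi$ is continuous, part (b) follows by starting from a rational number slightly below $\epsilon$ and taking $\zeta$ small.

(c) The conditions $q_0\leq p_0$ and $q_0\leq\lambda p_0$ can be written as
\[
2\Phi(\tau\sqrt\epsilon)-1\geq\epsilon,\qquad
\frac{h(\tau)\,h(\tau\sqrt\epsilon)}{\sqrt\epsilon}\geq\frac{2(1+\epsilon)}{1-\epsilon}.
\]
Both hold near $0$ and fail near $1$. The first left side is concave in $\epsilon$, and the second is decreasing by (H3). So the admissible values form an interval $(0,\epsilon_r]$.

Let $\tau>2$ and $\epsilon=1-4/\tau^2$. The second left side exceeds $\tau^2=4/(1-\epsilon)$. With $z=\tau\sqrt\epsilon$ we also have $2\bP(z)\leq e^{-z^2/2}\leq4/(z^2+4)=1-\epsilon$. So this $\epsilon$ is admissible. If $r\geq10$, then $\tau>1.3$ and $\tau/\sqrt3>0.75$. Since $\bP(0.75)<1/3$ and $\sqrt3\,h(1.3)\,h(0.75)>1.73\cdot1.77\cdot1.32>4$, the value $1/3$ is admissible.\qed
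\end{proof}

We turn to the algorithm. A {\it configuration} is a triple $(p_1,p_2,y)$ with $p_i\in[0,1]$ and $\max\{0,p_1+p_2-1\}\leq y\leq\min\{p_1,p_2\}$. It describes two players who choose $B$ with probabilities $p_1$ and $p_2$, and who both do so with probability $y$. Put $v_i=p_i\bar p_i$. The correlation $\rho$ and the frustration $f$ of the configuration are defined by
\[
y=p_1p_2+\rho\sqrt{v_1v_2},\qquad f=1-p_1-p_2+Ry,
\]
with $\rho=0$ if $v_1v_2=0$.

The standard semidefinite relaxation has a unit vector $\mathbf{u}$ and a vector $\mathbf{u}_i$ for each node, with $p_i=\mathbf{u}\cdot\mathbf{u}_i=|\mathbf{u}_i|^2$. It requires $(p_i,p_j,\mathbf{u}_i\cdot\mathbf{u}_j)$ to be a configuration for each edge $ij$, and it minimizes the average of $f$ over the edges. Its value is at most $F^*$. Let $X_i$ be the inner product of a common standard Gaussian vector with the unit vector $(\mathbf{u}_i-p_i\mathbf{u})/\sqrt{v_i}$. If $v_i=0$, let $X_i$ be an independent standard normal variable.

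{\it Rounding with a function $q$} gives node $i$ the action $B$ when $\bP(X_i)<q(p_i)$. An edge with configuration $(p_1,p_2,y)$ then has expected frustration
\[
\hat f=1-q_1-q_2+R\,\Gamma_\rho(q_1,q_2),\qquad\text{where } q_i=q(p_i).
\]
After rounding we let the players make improving moves until they reach an equilibrium. This takes polynomial time, because each move lowers $F$, and $F$ has at most $(|E|+1)^2$ values.

Fix an admissible $\epsilon$, and define
\[
\mu=\min\Big\{\lambda,\frac{1-2q_0}\epsilon\Big\},\qquad
a=p_0-\frac{q_0}\mu,\qquad Q=\mu(1-2a),\qquad\theta=\frac{\lambda-\mu}R.
\]
Admissibility says exactly that $a\geq0$. Also $Q=\mu\epsilon+2q_0\leq1$, and $Q=1$ if $\theta>0$. Our rounding function is
\begin{equation}\label{round}
q(p)=\begin{cases}0,&p\leq a,\\ \mu(p-a),&a\leq p\leq1-a,\\ Q,&p\geq1-a.\end{cases}
\end{equation}
Note that $q(p_0)=q_0$. For configurations with $p_1,p_2\in[a,1-a]$ we have $q_1+q_2=Q-\mu(1-p_1-p_2)$, and hence
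\begin{equation}\label{K}
\hat f-\lambda f=1-Q+RK,\quad\text{where } K=\Gamma_\rho(q_1,q_2)-\lambda y-\theta(1-p_1-p_2).
\end{equation}
We shall show that $K$ is largest at $(p_0,p_0,0)$. The first lemma handles nonnegative correlations. It uses the bound
\begin{equation}\label{geb}
\Gamma_\rho(q_1,q_2)\leq q_1q_2+\rho\sqrt{q_1\bar q_1q_2\bar q_2}\qquad(\rho\geq0),
\end{equation}
which follows from the Hermite expansion and the Cauchy--Schwarz inequality.

\begin{lemma}
If $0<\kappa\leq1$ and a configuration has $\rho\geq0$, then $\Gamma_\rho(\kappa p_1,\kappa p_2)\leq\kappa y$.
\end{lemma}
\begin{proof}
The claim is clear if $v_1v_2=0$. Otherwise let $p_1\leq p_2$, and write $q_i=\kappa p_i$ in this proof. The right side of (\ref{geb}) is affine in $y\in[p_1p_2,p_1]$. At $y=p_1p_2$ it equals $\kappa^2y\leq\kappa y$. At $y=p_1$ we have $\rho^2=p_1\bar p_2/(\bar p_1p_2)\leq q_1\bar q_2/(\bar q_1q_2)$, so it is at most $q_1q_2+q_1\bar q_2=\kappa y$.\qed
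\end{proof}

\begin{lemma}
On $a<p<1/2$, the function $K(p,p,0)$ is largest at $p=p_0$. Its value $K_0$ there is positive.
\end{lemma}
\begin{proof}
Put $b=1-2p$ and $g(b)=K(p,p,0)$. Then $\rho=-(1-b)/(1+b)$, $\sigma=\sqrt b$ and $\bP(t)=(Q-\mu b)/2$, so $t>0$. Define
\[
m=\frac t{\sqrt b},\qquad P=\frac{\phi(t)\phi(m)}{\sqrt b\,(1+b)},\qquad
Y=\frac{\mu\phi(m)}P=\frac{\mu\sqrt b\,(1+b)}{\phi(t)}.
\]
By (\ref{der}), $g'=P-\mu\bP(m)-\theta$. At $b=\epsilon$ we have $m=\tau$ and $P=\lambda/R$, so $g'(\epsilon)=0$.

From $t'=\mu/(2\phi(t))$ we get $2bm'=Y/(1+b)-m$ and $2btt'=bmY/(1+b)$. Therefore
\begin{align*}
\frac{2b\,g''}P&=(Y-m)\,2bm'-2btt'-1-\frac{2b}{1+b}\\
&=(Y-m)^2-1-\frac{b\,(Y^2+2)}{1+b}.
\end{align*}
At a stationary point, $P=\mu\bP(m)+\theta$. Thus $Y\leq h(m)$, with equality if $\theta=0$. If $\theta>0$, then $Q=1$ and $\mu b/2=\Phi(t)-1/2\geq t\phi(t)$, which gives $Y\geq2m$. In both cases $0\leq Y-m\leq0.8$ by (H1), and so $g''<0$.

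Every stationary point is thus a strict local maximum. It follows that $\epsilon$ is the only one, and that $g$ strictly increases before it and decreases after it. Finally, $g(b)\to0$ as $b\to0$, so $K_0>0$.\qed
\end{proof}

The next lemma is the main step.

\begin{lemma}
For admissible $\epsilon$, rounding with (\ref{round}) gives $\hat f\leq\Psi(\epsilon)+\lambda\cdot(f-\epsilon)$ for every configuration.
\end{lemma}
\begin{proof}
By (\ref{psi}), equality holds at $(p_0,p_0,0)$. So we must show that $\hat f-\lambda f\leq1-Q+RK_0$. Assume $p_1\leq p_2$.

{\it Step 1: the flat parts of $q$.} If $p_2\geq1-a$, then $y\geq\max\{0,p_1-a\}$, so $q_1\leq\lambda y$. Since $\Gamma_\rho\leq q_1$ and $f\geq ry$, we get $\hat f\leq1-Q+rq_1\leq1-Q+\lambda f$. If $p_1\leq a$ and $p_2<1-a$, then $\hat f=1-q_2\leq1-Q+\mu(1-a-p_2)\leq1-Q+\lambda f$. As $K_0>0$, both cases are done. By (\ref{K}), it remains to prove $K\leq K_0$ for $p_1,p_2\in[a,1-a]$.

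{\it Step 2: we may assume $p_1+p_2\leq1$.} Suppose $d=p_1+p_2-1>0$. The configuration $(\bar p_2,\bar p_1,y-d)$ has the same correlation, and its rounded marginals are $(Q-q_2,Q-q_1)=(q_1-\mu d,q_2-\mu d)$.

Let $D(q_1,q_2)=q_1+q_2-2\Gamma_\rho(q_1,q_2)$ be the probability that the two rounded actions differ. It takes the same value at $(q_1,q_2)$ and at $(\bar q_2,\bar q_1)$, and one of these points has coordinate sum at most $1$. We can reach $(Q-q_2,Q-q_1)$ from either point by lowering both coordinates equally. The derivative of $D$ in the direction $(1,1)$ is $2(1-\bP(m_1)-\bP(m_2))$. This is nonnegative when the coordinate sum is at most $1$, because then $m_1+m_2=2t/\sigma\geq0$.

Hence $D(Q-q_2,Q-q_1)\leq D(q_1,q_2)$, where the degenerate cases follow by continuity. In other words, $\Gamma_\rho$ falls by at most $\mu d$. So passing to the new configuration changes $K$ by at least $(\lambda-\mu-2\theta)d=(R-2)\theta d\geq0$.

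{\it Step 3: if $p_1+p_2\leq1$ and $\rho\geq0$, then $K\leq0$.} It suffices to show $\Gamma_\rho(q_1,q_2)\leq\mu y$. For $\mu\leq1$ this follows from Lemma 1, since $q_i\leq\mu p_i$. For $\mu>1$, let $x_i=1/2+\mu(p_i-1/2)=q_i+(1-Q)/2\in[q_i,1]$. Then $x_i\bar x_i\leq v_i$. Also $x_1+x_2\leq p_1+p_2$ and $x_2-x_1\geq p_2-p_1$, so $x_1x_2\leq p_1p_2$. By (\ref{geb}), $\Gamma_\rho(q_1,q_2)\leq\Gamma_\rho(x_1,x_2)\leq y$.

{\it Step 4: locating a maximizer.} Consider the compact set given by $a\leq p_1\leq p_2\leq1-p_1$ and $0\leq y\leq p_1p_2$. The function $K$ is continuous on it; at $p_1=a$ this follows from $0\leq\Gamma_\rho\leq q_1$. Fix a maximizer. Its value is at least $K_0>0$, so by Steps 2 and 3 it maximizes $K$ over all configurations with $p_1,p_2\in[a,1-a]$.

Since $K>0$ there, we have $\rho<0$ and $\Gamma_\rho>0$. As $q_1+q_2\leq Q\leq1$, it follows that
\[
a<p_1\leq p_2<1-a,\qquad-1<\rho<0,\qquad t\geq0,\qquad\delta\geq0.
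\]
If $y>0$, the maximizer is an unconstrained local maximum in the variables $(p_1,p_2,\rho)$. If $y=0$, then $p_1+p_2<1$ because $\rho>-1$, and it is an unconstrained local maximum of $K(p_1,p_2,0)$.

By Lemma 2, it suffices to show that $p_1=p_2$ and $y=0$. We distinguish three cases, according to the condition
\begin{equation}\label{C}
\mu\bar p_2\geq\min\{1/2,\bar q_2\}.
\end{equation}
Note that $\mu\bar p_i-\bar q_i=\mu(1-a)-1$ for both $i$. So if (\ref{C}) fails, then $\mu(1-a)<1$. This implies $Q<1$, $\theta=0$, $\mu=\lambda$ and $q_i<p_i$.

\smallskip
(i) {\it Condition (\ref{C}) holds.} Put $I=\int_0^1e^{-\delta^2u^2/2}du\leq1$. We claim that
\begin{equation}\label{key}
\mu^2\sqrt{v_1v_2}>I\,\phi(t)\sqrt{\phi(t_1)\phi(t_2)}=I\,\phi(t)^2e^{-\delta^2/2}.
\end{equation}
If $q_2\leq1/2$, then $\mu^2v_i=(\mu p_i)(\mu\bar p_i)\geq q_i/2$ and $t_i\geq0$ for both $i$. By (H1), the right side of (\ref{key}) divided by the left side is at most
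\[
2\phi(t)\sqrt{h(t_1)h(t_2)}\leq2\phi(t)(0.8+t)\leq2.5\,\phi(0)<1.
\]
Here we used $0.8+t\leq1.25(1+t^2/2)\leq1.25\,e^{t^2/2}$.

If $q_2>1/2$, then $\mu\bar p_i\geq\bar q_i$, and so $\mu^2v_i\geq q_i\bar q_i$, for both $i$. Moreover $\phi(t_i)/(q_i\bar q_i)=h(t_i)+h(-t_i)\leq1.6+|t_i|$ and $|t_1|+|t_2|=2\delta$. So the same quotient is at most $I\phi(0)(1.6+\delta)=H+1.6H/\delta$, where $H=\Phi(\delta)-1/2$. Now $H$ increases with $\delta$ while $H/\delta$ decreases, and $H(1)<0.342$, $H(1.6)<0.446$. Thus the quotient is at most $0.342+1.6\cdot0.4$ for $\delta\leq1$, at most $0.446+1.6\cdot0.342$ for $1\leq\delta\leq1.6$, and at most $2H$ for $\delta\geq1.6$. All three bounds are below $1$, which proves (\ref{key}).

Suppose $p_1<p_2$. Move $(p_1,p_2)$ in the direction $(1,-1)$ with $y$ fixed, and denote derivatives along this path by a dot. Since $\rho<0$, the AM--GM inequality gives
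\[
\dot\rho=-(p_2-p_1)\Big(\frac1{\sqrt{v_1v_2}}+\frac\rho{2p_1p_2}+\frac\rho{2\bar p_1\bar p_2}\Big)
\geq-\frac{(p_2-p_1)(1+\rho)}{\sqrt{v_1v_2}}.
\]
Let $J=\int_{-\delta}^\delta\cosh(tu)\,du$. Then
\begin{align*}
\bP(m_1)-\bP(m_2)&=\sigma\phi(t/\sigma)\int_{-\delta}^\delta\cosh(tu)e^{-\sigma^2u^2/2}du
\geq\sigma\phi(t/\sigma)e^{-\sigma^2\delta^2/2}J,\\
\mu(p_2-p_1)&=\phi(t)\int_{-\delta}^\delta\cosh(tu)e^{-u^2/2}du\leq\phi(t)IJ.
\end{align*}
The last step is Chebyshev's integral inequality on $[0,\delta]$. We combine these bounds with (\ref{der}), (\ref{key}) and the identity $(1+\rho)/\sqrt{1-\rho^2}=\sigma$, and obtain
\begin{align*}
\dot K&=\mu\big(\bP(m_1)-\bP(m_2)\big)+\phi_\rho\dot\rho\\
&\geq(p_2-p_1)(1+\rho)\phi_\rho\Big(\frac{\mu^2}{I\phi(t)^2e^{-\delta^2/2}}-\frac1{\sqrt{v_1v_2}}\Big)>0.
\end{align*}
This contradicts maximality, so $p_1=p_2=p$.

Suppose now $y>0$. Stationarity in $\rho$ gives $\phi_\rho=\lambda v_1$. Vary $p$ with $\rho$ fixed, so that $y=p^2+\rho p\bar p$. By (\ref{der}) and (\ref{key}),
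\[
\frac{d^2K}{dp^2}=\frac{2\mu^2\phi(t/\sigma)}{\sigma\phi(t)}-2\lambda(1-\rho)
=2\lambda(1-\rho)\Big(\frac{\mu^2v_1}{\phi(t)^2}-1\Big)>0.
\]
This is again a contradiction, so $y=0$.

\smallskip
(ii) {\it Condition (\ref{C}) fails and $y>0$.} We show that this cannot happen. Stationarity in $p_2$, with $p_1$ and $\rho$ fixed, gives
\begin{equation}\label{stat}
\bP(m_2)=p_1+|\rho|\sqrt{v_1}\;\frac{p_2-1/2}{\sqrt{v_2}}.
\end{equation}
If $p_2\leq1/2$, then $t_2>0$, so $m_2\geq t_1$ and $\bP(m_2)\leq q_1\leq\mu p_1$. On the other hand, $y\geq0$ gives $|\rho|\sqrt{v_1/v_2}\leq p_1/\bar p_2$, so the right side of (\ref{stat}) is at least $p_1/(2\bar p_2)$. Hence $\mu\bar p_2\geq1/2$, contrary to the failure of (\ref{C}).

If $p_2>1/2$, then (\ref{stat}) gives $\bP(m_2)>q_1$. So $m_2<t_1$, which forces $t_2<0$. Recall that $|t_2|\leq t_1$, and put $z=\sqrt{t_1^2-t_2^2}$. We have $m_2\geq t_1-|\rho||t_2|\geq0$ and $m_2^2=z^2+m_1^2$. Thus $[m_2,t_1]$ is a final segment of $[z,t_1]$, of length at most $|\rho||t_2|$.

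For $0\leq u\leq1$ we have $(z+u(t_1-z))^2\geq z^2+u^2t_2^2$. So the average of $\phi$ over $[z,t_1]$ is at most
\[
\phi(z)\int_0^1e^{-u^2t_2^2/2}du=\frac{\phi(t_1)}{\phi(t_2)}\cdot\frac{q_2-1/2}{|t_2|}.
\]
Its average over $[m_2,t_1]$ is no larger, since $\phi$ decreases on $[z,t_1]$. Using (H2), we get
\[
\bP(m_2)\leq q_1+|\rho|\,\frac{\phi(t_1)}{\phi(t_2)}\Big(q_2-\frac12\Big)
\leq q_1+|\rho|\sqrt{q_1\bar q_1}\;\frac{q_2-1/2}{\sqrt{q_2\bar q_2}}.
\]
Since $q_1<p_1<1/2<q_2<p_2$, this is less than the right side of (\ref{stat}), a contradiction.

\smallskip
(iii) {\it Condition (\ref{C}) fails and $y=0$.} Here $\rho=-\sqrt{p_1p_2/(\bar p_1\bar p_2)}$ and $\partial\rho/\partial p_i=\rho/(2v_i)$. Stationarity gives $2\mu v_i\bP(m_i)=|\rho|\phi_\rho$ for both $i$. Put $U=\ln(p_2/p_1)$ and $V=\ln(\bar p_1/\bar p_2)$. Then
\begin{equation}\label{face}
\ln\frac{\bP(m_1)}{\bP(m_2)}=\ln\frac{v_2}{v_1}=U-V.
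\end{equation}
Suppose $p_1<p_2$, and let $\omega=(1-\sigma^2)/2=|\rho|/(1+|\rho|)$. Note that $\sigma<1$ and $\sigma^2+\omega=1-\omega$. By (H3), and then by the convexity of $h$,
\[
\sigma h\Big(\frac t\sigma+\sigma u\Big)>\sigma^2h\Big(\frac t{\sigma^2}+u\Big)\geq(1-\omega)\,h(t+u)-\omega\,h(-t+u).
\]
Integrate this over $-\delta\leq u\leq\delta$. As $h=-(\ln\bP)'$, we get
\[
\ln\frac{\bP(m_1)}{\bP(m_2)}>(1-\omega)\ln\frac{q_2}{q_1}-\omega\ln\frac{\bar q_1}{\bar q_2}\geq(1-\omega)U-\omega V.
\]
The last step holds because $q_i=\mu(p_i-a)$ with $a\geq0$, and $\bar q_i$ is $\mu\bar p_i$ plus a positive constant.

Next, $2\sinh(U/2)=(p_2-p_1)/\sqrt{p_1p_2}$ and $2\sinh(V/2)=(p_2-p_1)/\sqrt{\bar p_1\bar p_2}$. Hence $\sinh(V/2)=|\rho|\sinh(U/2)\geq\sinh(|\rho|U/2)$. So $V\geq|\rho|U$, which means $(1-\omega)V\geq\omega U$. Therefore $(1-\omega)U-\omega V\geq U-V$, and we have contradicted (\ref{face}). Thus $p_1=p_2$.\qed
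\end{proof}

\begin{proof}[of Theorem 1, part (a)]
Solve the relaxation, round with (\ref{round}), and apply improving moves. Averaging Lemma 3 over the edges bounds the expected frustration by $\Psi(\epsilon)+\lambda\cdot(F^*-\epsilon)$, apart from an arbitrarily small numerical error. Since $0\leq F\leq r$, the best of polynomially many runs exceeds this bound by at most $\eta$ with high probability.\qed
\end{proof}

We next consider the approximation ratio over all graphs. In an equilibrium, summing the best response conditions over the $B$ players and over the $A$ players gives
\begin{equation}\label{ne}
2r\,n_{BB}\leq n_{AB},\qquad2n_{AA}\leq r\,n_{AB}.
\end{equation}
Hence $n_{AA}+r^2n_{BB}\leq r\,n_{AB}$, which is equivalent to $1-F(s)\geq1/R$. The following theorem shows that efficient algorithms improve on the resulting ratio $R$ by a factor of $(e+o(1))\ln r$, and by no more.

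\begin{theorem}
For each fixed $r>1$, a polynomial time algorithm finds a Nash equilibrium whose potential is within a factor $(1+o(1))\,r/(e\ln r)$ of the maximum. Assuming the UGC, it is NP-hard to approximate the maximum potential within a factor $(1-o(1))\,r/(e\ln r)$. Both $o(1)$ terms refer to $r\to\infty$.
\end{theorem}

The algorithm uses high thresholds, as in Karger, Motwani and Sudan (1998), followed by independent coin flips, as in Feige and Langberg (2006).

\begin{proof}
Let $T>0$ solve $R\,\bP(T)=2eT^2$, and put $\kappa=\bP(T)$. Then $T^2=(2+o(1))\ln r$. Round with $q(p)=\kappa p$, so that all thresholds $t_i$ are at least $T$. We claim that every configuration satisfies
\begin{equation}\label{sparse}
\Gamma_\rho(\kappa p_1,\kappa p_2)\leq\kappa y+\kappa(p_1+p_2)/R.
\end{equation}
For $\rho\geq0$ this follows from Lemma 1, and for $\rho=-1$ the left side is zero. Let $-1<\rho<0$. For $u_1,u_2\geq0$, the joint density at $(t_1+u_1,t_2+u_2)$ is at most $\phi_\rho e^{-t_1u_1-t_2u_2}$. So $\Gamma_\rho\leq\phi_\rho/T^2$, and (\ref{der}) gives $\partial\ln\Gamma_\rho/\partial\rho\geq T^2$. Integrating from $\rho$ to $0$, we obtain
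\[
\Gamma_\rho\leq\kappa^2p_1p_2e^{-|\rho|T^2}
\leq\kappa^2y+\kappa^2\sqrt{v_1v_2}\,|\rho|e^{-|\rho|T^2}
\leq\kappa y+\frac{\kappa^2(p_1+p_2)}{2eT^2},
\]
which is (\ref{sparse}).

Now switch each $B$ player to $A$ independently with probability $1/2$. By (\ref{sparse}), the expected potential of an edge is
\[
\frac\kappa2(p_1+p_2)-\frac R4\Gamma_\rho\geq\frac\kappa4(p_1+p_2-Ry)=\frac\kappa4(1-f).
\]
Apply improving moves and repeat, as before. Since $1-F^*\geq1/R$, small additive errors are harmless. The ratio is therefore arbitrarily close to $4/\kappa=2R/(eT^2)=(1+o(1))\,r/(e\ln r)$.

For the lower bound, substitute $u=\bP(x)\leq e^{-x^2/2}$ to get
\begin{align*}
1-\Psi(\epsilon)&=2\sqrt\epsilon\int_\tau^\infty\phi(x)\,e^{(1-\epsilon)x^2/2}\big(1-R\bP(x)\big)\,dx\\
&\leq2\int_0^{1/R}u^{\epsilon-1}(1-Ru)\,du=\frac{2R^{-\epsilon}}{\epsilon(1+\epsilon)}.
\end{align*}
Take $\epsilon=1-1/\ln R$ in Theorem 1(b). It is then NP-hard to distinguish maximum potential at least $1/\ln R$ from maximum potential at most $(e+o(1))/R$.\qed
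\end{proof}

When $r=\infty$, the maximum independent cut problem asks for an equilibrium with as many $AB$ edges as possible. The same question can be asked for finite $r$.

\begin{corollary}
For fixed $r$, the maximum of $n_{AB}$ over the Nash equilibria can be approximated, by an equilibrium, within a factor $O(r/\log r)$ in polynomial time. Assuming the UGC, approximating it within some factor $\Omega(r/\log r)$ is NP-hard for all large $r$.
\end{corollary}
\begin{proof}
By (\ref{ne}), every equilibrium satisfies $n_{AB}/2\leq|E|(1-F(s))\leq n_{AB}$. The potential is maximized at an equilibrium. So both bounds of Theorem 2 transfer with the loss of a factor $2$.\qed
\end{proof}

Finally we consider social welfare, the sum of the payoffs of all players, maximized over all pure profiles. An $AB$ edge contributes $w=\pi_{AB}+\pi_{BA}$. If $w\leq2\max\{\pi_{AA},\pi_{BB}\}$, it is optimal for everyone to take the same action. Otherwise welfare is an affine function of a frustration with a different ratio.

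\begin{theorem}
Suppose that the payoffs are nonnegative, that $w>2\pi_{AA}$, and that $r'=(w-2\pi_{BB})/(w-2\pi_{AA})\geq10$. Let $c=w/(w-2\pi_{AA})$, and define $\Psi$ and $\lambda$ with $r'$ in place of $r$. Then the equation
\[
c-\Psi(\epsilon)=\lambda(\epsilon)\cdot(c-\epsilon)
\]
has a root $\epsilon\in(0,1/3)$. For every $\eta>0$, the maximum welfare can be approximated within a factor $1/\lambda(\epsilon)+\eta$ in polynomial time. Assuming the UGC, approximating it within any fixed factor smaller than $1/\lambda(\epsilon)$ is NP-hard.
\end{theorem}
\begin{proof}
Let $F$ be the frustration with ratio $r'$. The welfare of $s$ is $|E|(w-2\pi_{AA})(c-F(s))$, and $c\geq r'\geq10$. As $\epsilon\to0$, the right side of the equation tends to infinity. With $z=\tau/\sqrt3>0.75$, (H1) gives
\[
\lambda(1/3)=\frac{3\sqrt3}4\,h(\tau)\phi(z)\leq1.3\big(0.8\,\phi(0.75)+\sqrt3\,\phi(1)\big)<0.9.
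\]
The left side of the equation is always at least $c-1\geq0.9c$. So there is a root $\epsilon\in(0,1/3)$, and it is admissible by Theorem 1(c).

At this root, Theorem 1(a) yields a profile with $c-F(s)\geq\lambda\cdot(c-F^*)-\eta$ for any $\eta>0$. Since $c-F^*\geq9$, this gives the algorithm. Theorem 1(b) gives hardness for every factor below $(c-\epsilon)/(c-\Psi(\epsilon))=1/\lambda$.\qed
\end{proof}

\section{Concluding remarks}
We have given sharp approximation thresholds, under the UGC, for payoff ratios between the two cases considered by Bramoull\'e (2007) and by Cao and Yang (2012). In all three theorems, the hardest instances hide a set of $B$ players that is almost independent. So within these ranges the maximum independent cut problem accounts for the full difficulty of the game, even when $r$ is finite.

Theorem 1 does not determine the threshold for $\epsilon>\epsilon_r$. For large $r$ the remaining additive gap is $O(1/r)$. Indeed, every equilibrium has $F\leq1-1/R$, while the estimate in the proof of Theorem 2 gives $\Psi(\epsilon_r)\geq1-(e^2+o(1))/R$. For $r$ near $1$, some restriction on $\epsilon$ is needed. As $r\to1$, $\Psi(\epsilon)$ tends to $\frac2\pi\arctan\sqrt\epsilon$. For $\epsilon<1/2$ this is below the hardness bound $\frac2\pi\arcsin\sqrt\epsilon$ for MAX-CUT (Khot et al., 2007).

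Three questions remain open: (i) What is the exact threshold for $\epsilon>\epsilon_r$? (ii) What is the leading constant in Corollary 1? (iii) What is the optimal ratio for welfare when $1<r'<10$, or when the output must be an equilibrium?

\end{document}
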